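# Non-Aggregation at Two Separated Thresholds Excludes Ratio Aggregation: Sharp Limits on Aggregation with Several Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much aggregation survives when non-aggregation is imposed at several thresholds of well-being. Sakamoto (2025) reconciles ratio aggregation with non-aggregation at one threshold and suggests extending his ordering to several. I show that the reconciliation stops at one. If everyone below each of two thresholds is protected, and the thresholds are further apart than the protected gain, then no weakly Paretian quasi-ordering satisfies ratio aggregation. I then let the loss $\delta_s$ that one individual may be asked to bear decline with the number $s$ of unaffected individuals. This weaker principle is compatible with non-aggregation at $k\ge2$ such thresholds, for some positive size of the small losses, exactly when $\sum_s s^{k-2}\delta_s<\infty$. For a fixed population and a regular class of schedules $(\delta_s)$, an explicit binomial inequality is necessary and sufficient for compatibility at every placement of the thresholds. The bounds hold for all weakly Paretian quasi-orderings and use no replication invariance. They are attained by continuous, anonymous, strongly Paretian orderings that respect Pigou-Dalton transfers.

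# 1. Introduction

This study measures the conflict between aggregation and non-aggregation in a society that recognizes several degrees of disadvantage. According to the *aggregation principle*, substantial gains to enough people justify a small loss to one. According to the *non-aggregation principle*, a substantial gain to one disadvantaged person justifies small losses to any number of better-off people.

The second principle is naturally applied at more than one level. A destitute person has a claim against trivial gains of people with modest lives. A person with a modest life has a similar claim against trivial gains of the affluent. The injured technician in Scanlon's (1998, p. 235) example does not lose his claim because somebody elsewhere is worse off.

Fleurbaey and Tungodden (2010) proved that weak forms of the two principles conflict under weak Pareto, Pigou-Dalton transfer, and replication invariance. Without replication invariance, their geometric Gini ordering satisfies both. Rank discounting is studied further by Zuber and Asheim (2012) and Asheim and Zuber (2022).

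Sakamoto (2025) asks for more aggregation. He finds an impossibility when a fixed number of beneficiaries must suffice. He finds a possibility, for suitable parameters, when a fixed share of the population must suffice, which he calls *ratio aggregation*. His ordering protects everyone below one threshold, and he prefers it to rank discounting, which violates ratio aggregation. His concluding section proposes a version designed to satisfy non-aggregation across several thresholds.[1] To my knowledge, the amount of aggregation compatible with that requirement has not been determined.

This paper makes four contributions.

First, ratio aggregation and weak Pareto are incompatible with non-aggregation at two separated thresholds, whatever the parameters (Proposition 1).

Second, I bound the aggregation allowed by any weakly Paretian quasi-ordering with $k$ separated thresholds (Proposition 2). For regular schedules of tolerated losses and the least favorable thresholds, I find the exact frontier in every finite population (Proposition 3).

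Third, when the tolerated loss is proportional to the number of beneficiaries, the optimal orderings improve on concave generalized utilitarianism, including Sakamoto's multi-threshold proposal, by an asymptotic factor of at least $k!$ (Proposition 4).

Fourth, I determine exactly how ratio aggregation must be weakened if the tolerated loss is a nonincreasing function $\delta_s$ of the number of unaffected people (Propositions 5 and 6):

| Non-aggregation is required | Compatibility holds if and only if |
|---|---|
| at $k\ge2$ separated thresholds, for some size of the small losses | $\sum_s s^{k-2}\delta_s<\infty$ |
| between every two distinct levels (mild) | $\delta_s$ decays faster than every power of $s$ |
| uniformly over all levels (strong) | $\delta_s$ decays exponentially |

The impossibility proofs follow Fleurbaey and Tungodden (2010) and Sakamoto (2025) in chaining approved changes until weak Pareto is contradicted. The new step is to nest the chains, so that the same people are beneficiaries at one threshold and contributors at another. The possibility results use rank-additive orderings, a known class (Ebert 1988; Pivato 2020), with weights chosen to match the chains.

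---

[1] Nakada and Sakamoto (2024) characterize multi-threshold sufficientarian orderings whose thresholds are points of discontinuity. The orderings constructed here are continuous.

# 2. Notation and Definitions

Let $N=\{1,\dots,n\}$ with $n>2$. A profile is a vector $u\in\mathbb R^n$ of comparable well-being levels, and $u_{[1]}\le\dots\le u_{[n]}$ is its rearrangement. I write $m*x$ for $m$ copies of $x$. A *social quasi-ordering* $\succcurlyeq$ is reflexive and transitive, and a *social ordering* is also complete. Only profiles of the same size are compared.

The basic axioms are the usual ones.

- *Anonymity:* a profile is indifferent to its permutations.
- *Weak Pareto:* $v\succ u$ if $v_i>u_i$ for all $i$.
- *Strong Pareto:* $v\succ u$ if $v\ge u$ and $v\ne u$.
- *Pigou-Dalton transfer:* a transfer from a richer to a poorer person that does not reverse their positions is a weak improvement.
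- *Continuity:* upper and lower contour sets are closed.

I call a social ordering *standard* if it satisfies all five.

Fix a protected gain $\alpha$ and a small loss $\beta$, with $\alpha>\beta>0$, and put $b=\beta/\alpha$. Let $p\le r$.

**Non-Aggregation at $(p,r)$.**

For all $u,v$, all $i\in N$, and all $M\subseteq N\setminus\{i\}$: if $p\ge v_i\ge u_i+\alpha$, if $v_h\ge u_h-\beta\ge r$ for all $h\in M$, and if everyone else is unaffected, then $v\succcurlyeq u$.

When $p=r=\theta$, I speak of non-aggregation *at the threshold* $\theta$. This is the property that Sakamoto (2025, footnote 12) states for his ordering. Allowing $p<r$ weakens it. The recipient need not be the worst-off person.[2]

A *$k$-level system* consists of pairs $p_j\le r_j$, for $j=1,\dots,k$, with $r_j+\alpha<p_{j+1}$ for $j<k$. A *system of $k$ thresholds* is the special case $p_j=r_j=\theta_j$. Successive thresholds are thus more than $\alpha$ apart.

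**$k$-Level Non-Aggregation.**

Non-aggregation holds at every pair $(p_j,r_j)$ of the given $k$-level system.

Two further axioms impose non-aggregation everywhere. The first is modelled on Fleurbaey and Tungodden (2010), and the second is Sakamoto's.

**Mild Non-Aggregation.**

For all $p<r$ and $\alpha>0$, there is $\beta\in(0,\alpha)$ such that non-aggregation at $(p,r)$ holds for all $n$.

**Strong Non-Aggregation.**

For all $\alpha>0$, there is $\beta\in(0,\alpha)$ such that, for all $n,u,v,i$ and $M\subseteq N\setminus\{i\}$: if $v_i=u_i+\alpha$, if $v_h=u_h-\beta>v_i$ for all $h\in M$, and if everyone else is unaffected, then $v\succcurlyeq u$.

Turning to aggregation, fix a gain $\gamma>0$. A *schedule* for population size $n$ is a sequence with $\gamma>\delta_0\ge\dots\ge\delta_{n-2}\ge\delta_{n-1}=0$. Its index counts the unaffected people.

**Scheduled Aggregation.**

For all $u,v$, all $i\in N$, and all $M\subseteq N\setminus\{i\}$ such that $\delta_s>0$ for $s=n-1-|M|$: if $v_i\ge u_i-\delta_s$, if $v_h\ge u_h+\gamma$ for all $h\in M$, and if everyone else is unaffected, then $v\succcurlyeq u$.

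For variable populations, fix $\lambda\in(0,1)$ and an infinite sequence of positive numbers $\gamma>\delta_0\ge\delta_1\ge\cdots$.

**Graded Ratio Aggregation.**

For every $n$, the preceding requirement holds whenever $|M|\ge\lambda n$.

For each $n$, this is scheduled aggregation with $\delta_s$ replaced by zero when $n-1-s<\lambda n$. **Ratio aggregation** is the case of a constant sequence $\delta_s=\delta$. Unless stated otherwise, the parameters of the axioms do not depend on $n$.

---

[2] This matters. Suppose that only a person who is worst off *after* the change is protected, as in the literal statement of minimal non-aggregation in Sakamoto (2025). Then $u_{[1]}+\frac1n\sum_iu_i$ gives that protection at all thresholds, since the minimum rises by at least $\alpha$ and the mean falls by at most $\beta$. It also satisfies ratio aggregation when $2\delta\le\lambda\gamma$. Such mixtures are studied by Bossert and Kamaga (2020). This one is replication invariant, so Sakamoto's Proposition 2 should be read, as its proof indicates, with the recipient worst off *before* the change. I do not use that proposition.

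# 3. Impossibility and Possibility Results

I begin by showing that a second level already excludes ratio aggregation.

**Proposition 1.** *For every two-level system and all parameter values, no social quasi-ordering satisfies weak Pareto, two-level non-aggregation, and ratio aggregation.*

Proof. Choose positive integers $d,e,q$ with $d\beta>\alpha$, $e\beta>\gamma$, and $q\delta>d\alpha$. Put $t=qe$, and take $n$ so large that $m=n-1-t\ge\lambda n$. Define

$$
\begin{aligned}
u^0&=(p_1-d\alpha,\ t*(r_1+d\beta),\ m*(r_2+t\beta)),\\
u^1&=(p_1,\ t*r_1,\ m*(r_2+t\beta)),\\
u^2&=(p_1,\ t*(r_1+\alpha),\ m*r_2),\\
u^3&=(p_1-q\delta,\ t*(r_1+\alpha),\ m*(r_2+q\gamma)).
\end{aligned}
$$

Non-aggregation at $(p_1,r_1)$, used $d$ times, gives $u^1\succcurlyeq u^0$.

Non-aggregation at $(p_2,r_2)$, used once for each member of the middle group, gives $u^2\succcurlyeq u^1$.

Ratio aggregation, used $q$ times, gives $u^3\succcurlyeq u^2$.

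Thus $u^3\succcurlyeq u^0$, although everyone is strictly worse off in $u^3$. ∎

Neither $t$ nor the range of well-being in this proof depends on $n$. The conflict therefore remains even if aggregation is required only when all but a sufficiently large fixed number of people gain.

The sharp bounds need longer chains. Fix $n$, a schedule, and a $k$-level system. Set one individual aside, and call a vector $x\in\mathbb R^{n-1}$ of the others' well-being a *state*. The following *moves* change the state. The *yield* of a move is the loss it imposes on the individual set aside.

- **(R)** Raise any coordinates by any nonnegative amounts. The yield is $0$.
- **(A)** Raise $n-1-s$ coordinates by $\gamma$. The yield is $\delta_s$.
- **(N$_1$)** Lower some coordinates by $\beta$, each to a level at least $r_1$. The yield is $-\alpha$.
- **(N$_j$)**, for $2\le j\le k$. Raise one coordinate by $\alpha$, to a level strictly below $p_j$. Lower some others (possibly none) by $\beta$, each to a level at least $r_j$. The yield is $0$.

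**Lemma 1.** *Suppose that a social quasi-ordering satisfies weak Pareto, $k$-level non-aggregation, and scheduled aggregation. If a closed chain of moves visits a state whose coordinates are all at least $r_1+\beta$, then its total yield is at most zero.*

Proof. Suppose that the yield is positive. Start at such a state $x^0$, and repeat the chain until the accumulated yield exceeds $\alpha$. Then lower every coordinate by one move (N$_1$). This gives states $x^0,\dots,x^T$ and accumulated yields $y_0=0,\dots,y_T$, with $x^T=x^0-\beta\mathbf 1$ and $y_T>0$. Put

$$u^\tau=(z-y_\tau,\ x^\tau)+\tau\varepsilon\mathbf 1.$$

Choose $\varepsilon>0$ so small that $T\varepsilon<\min\{\beta,y_T\}$ and that every recipient in a move (N$_j$), $j\ge2$, stays below $p_j$ after adding $T\varepsilon$. Choose $z$ so that $z-y_\tau+T\varepsilon<p_1$ for all $\tau$.

If the move from $x^\tau$ is (R), or (A) with zero yield, weak Pareto gives $u^{\tau+1}\succ u^\tau$. For every other move, the corresponding axiom gives $u^{\tau+1}-\varepsilon\mathbf 1\succcurlyeq u^\tau$, and again $u^{\tau+1}\succ u^\tau$.

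Hence $u^T\succ u^0$. But $u^T$ is strictly below $u^0$ in every coordinate, which contradicts weak Pareto. ∎

Now choose positive integers $a_j,d_j$ such that

$$r_j+a_j\alpha<p_{j+1}\ \text{ and }\ r_j+d_j\beta\ge r_{j+1}\quad(j<k),\qquad d_k\beta\ge a_k\gamma.\tag{1}$$

This is always possible with $a_j=1$. Put $e_j=\lceil d_{j+1}/a_j\rceil$ for $j<k$, and $c=2\sum_{j<k}e_j$. These numbers do not depend on $n$ or on the schedule.

**Proposition 2.** *Let $k\ge2$. If a social quasi-ordering on $\mathbb R^n$ satisfies weak Pareto, $k$-level non-aggregation, and scheduled aggregation, then*

$$\sum_{s=c+k-1}^{n-2}\binom{s-c-1}{k-2}\,\delta_s\ \le\ \alpha\prod_{j=1}^k\frac{d_j}{a_j}.\tag{2}$$

Proof. Fix $t\in\{0,\dots,n-1\}$. Call $t$ of the $n-1$ people *mobile*, and call the others the *reserve*. Only $t=n-1$ is needed for (2), but Proposition 3 uses the general case.

*Step 1: the chains.* Let $G$ be a set of $l$ mobile people. A *$(j,l)$-ascent* is a chain that takes $G$ from $r_j$ to $r_j+d_j\beta$, takes the reserve from $r_k$ to $r_k+d_j\beta$, and affects no other coordinate of the state. I construct ascents by downward induction on $j$, and denote their yields by $d_jV_j(l)$.

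For $j=k$, apply (A) $a_k$ times to $G$ together with the reserve, and finish with (R). Then

$$V_k(l)=\frac{a_k}{d_k}\,\delta_{t-l}.\tag{3}$$

For $j<k$, let the members of $G$ climb one after another. Each is the recipient in $a_j$ successive moves (N$_{j+1}$), which (1) permits. Immediately afterwards he is raised by (R) to $r_{j+1}$, and is said to have *arrived*.

Cut the $la_j$ climbing moves into consecutive blocks of length $d_{j+1}$. If the last block is incomplete, nobody is lowered in it. Just before each complete block, let $G'$ be the set of those who have arrived, and insert a $(j+1,|G'|)$-ascent for $G'$. In every move of that block, lower $G'$ and the reserve. The block returns them to $r_{j+1}$ and $r_k$, respectively, so all its moves are permitted.

When everyone has arrived, apply (A) to the reserve $q_j=\lfloor d_j\beta/\gamma\rfloor$ times, and finish with (R). The yield is

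$$d_jV_j(l)=q_j\delta_t+\sum_{\text{complete blocks}}d_{j+1}V_{j+1}(|G'|).\tag{4}$$

Thus each climbing move in a complete block contributes $V_{j+1}(|G'|)$.

A $(1,t)$-ascent followed by $d_1$ moves (N$_1$) that lower everyone is a closed chain. Lemma 1 applies, and gives

$$V_1(t)\le\alpha.\tag{5}$$

*Step 2: the count.* Take $t=n-1$. Let $f_k(l)=V_k(l)$ for $0\le l\le n-1$, and $f_k(l)=0$ for $l<0$. For $j<k$ and integers $l\le n-1$, define

$$f_j(l)=\frac{a_j}{d_j}\sum_{l'<l-2e_j}f_{j+1}(l').$$

These functions are nonnegative, nondecreasing, and zero for $l\le0$. I claim that $V_j\ge f_j$ on $\{0,\dots,n-1\}$.

Suppose that this holds for $j+1$. Consider a climber with $h$ predecessors, where $h\le l-1-e_j$. A block has length at most $e_ja_j$. Hence each of his moves lies in a complete block, and that block has $|G'|\ge h-e_j$. By (4),

$$d_jV_j(l)\ge a_j\sum_{h=0}^{l-1-e_j}f_{j+1}(h-e_j)=d_jf_j(l),$$

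which proves the claim.

Let $(Sf)(L)=\sum_{l<L}f(l)$. Counting the intermediate indices gives

$$(S^{k-1}f)(L)=\sum_{l\le L-k+1}\binom{L-1-l}{k-2}f(l).\tag{6}$$

By (5) and the claim,

$$\alpha\ge f_1(n-1)=\Big(\prod_{j<k}\frac{a_j}{d_j}\Big)(S^{k-1}f_k)(n-1-c).$$

Substituting (3) and $s=n-1-l$ in (6) gives (2). ∎

For the possibility results, consider value functions

$$W(u)=\sum_{i=1}^n\int_0^{u_{[i]}}\omega_i(z)\,dz,\tag{7}$$

where the weights $\omega_i(z)$ are positive, bounded, and nonincreasing in both the rank $i$ and the level $z$.

**Lemma 2.** *The ordering represented by (7) is standard. It satisfies non-aggregation at $(p,r)$ if*

$$\omega_i(z)\ge b\sum_{l>i}\omega_l(z')\quad\text{for all }i,\ z<p,\ z'>r.\tag{8}$$

*It satisfies the aggregation requirement with $s$ unaffected people if*

$$\delta_s\sup_z\omega_1(z)\le\gamma\sum_{i=s+2}^n\inf_z\omega_i(z).\tag{9}$$

Proof. The function $W$ is symmetric and Lipschitz. The segment from $u$ to $v$ splits into finitely many pieces, on each of which one ranking $\pi$ sorts the coordinates. At almost every point $x$ of a piece, the derivative of $W$ along the segment is

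$$\sum_h\omega_{\pi(h)}(x_h)(v_h-u_h).$$

This is positive for a Pareto improvement. During a Pigou-Dalton transfer, the recipient has the lower level and the lower rank, so the derivative is nonnegative. The ordering is therefore standard.

By monotonicity, it suffices to check the other axioms when all gains and losses equal their stated bounds.

For non-aggregation, the recipient is below $p$ and the contributors are above $r$ on the open segment. Let $i$ be the recipient's rank, $z$ his level, and $z'$ the lowest level of a contributor. The derivative is at least $\alpha\omega_i(z)-\beta\sum_{l>i}\omega_l(z')\ge0$.

For aggregation, the $n-1-s$ beneficiaries occupy distinct ranks, so their total weight is at least $\sum_{i\ge s+2}\inf\omega_i$. The loser's weight is at most $\sup\omega_1$. By (9), the derivative is nonnegative. ∎

**Cascade Orderings.**

Take a $k$-level system and *base weights* $w_k(1)\ge\dots\ge w_k(n)>0$. For $j=k,\dots,1$, define

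$$w_{j-1}(i)=\max\Big\{w_j(i),\ b\sum_{l>i}w_j(l)\Big\}.\tag{10}$$

The *cascade ordering* is represented by (7) with $\omega_i(z)=w_j(i)$ for $r_j\le z<r_{j+1}$, where $r_0=-\infty$ and $r_{k+1}=\infty$.

The recursion preserves monotonicity in $i$ and guarantees (8) at each level. Every cascade ordering is therefore standard and satisfies $k$-level non-aggregation. Condition (9) becomes

$$\delta_s\,w_0(1)\le\gamma\sum_{i\ge s+2}w_k(i).\tag{11}$$

For $k=1$ and base weights equal to one, $w_0(1)=\max\{1,b(n-1)\}$. Ratio aggregation then holds whenever $b\delta\le\lambda\gamma$, in agreement with Sakamoto's possibility result.

For $k\ge2$, cascade orderings turn out to be optimal for a broad class of schedules. Write $\Delta_s=\delta_s-\delta_{s+1}$. Call a schedule *regular* if $\Delta_0\ge\dots\ge\Delta_{n-2}>0$ and there is a *crossing index* $t\le n-2$ such that

$$\Delta_s\le b\,\delta_{s+1}\ \text{ for }s<t,\qquad\Delta_s\ge b\,\delta_{s+1}\ \text{ for }s\ge t.$$

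Every strictly decreasing, convex, log-concave schedule is regular. Examples are $\delta_s=\kappa(n-1-s)^a$ with $\kappa>0$ and $a\ge1$.

For any schedule and any $t\le n-2$, put

$$B_t=\delta_t\sum_{i=0}^{k-2}\binom ti b^{\,i+1}+b^k\sum_{s=k-1}^{t}\binom{s-1}{k-2}\delta_s.$$

With two thresholds, this is $B_t=b\delta_t+b^2(\delta_1+\dots+\delta_t)$.

**Proposition 3.** *Fix $n$, $k\ge2$, $\alpha$, $\beta$, $\gamma$, and a schedule.*

*(i) If $B_t>\gamma$ for some $t$, then there is a system of $k$ thresholds for which no social quasi-ordering satisfies weak Pareto, $k$-level non-aggregation, and scheduled aggregation.*

*(ii) If the schedule is regular and $B_t\le\gamma$ at a crossing index $t$, then for every $k$-level system a standard ordering satisfies $k$-level non-aggregation and scheduled aggregation.*

*Hence a regular schedule is attainable for every system of $k$ thresholds if and only if $\max_tB_t\le\gamma$.*

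Proof. Given $t$, define for $0\le l\le t$

$$F_k(l)=\delta_{t-l},\qquad F_j(l)=\delta_t+b\sum_{h=0}^{l-1}F_{j+1}(h)\quad(j<k).\tag{12}$$

Summing the constant function $1$ on the nonnegative integers $i$ times gives $\binom li$. Together with (6), this shows that $bF_1(t)=B_t$.

(i) Take a large integer $a_k$, and put $d_k=\lceil a_k\gamma/\beta\rceil$. For $j=k-1,\dots,1$, put

$$a_j=d_{j+1},\qquad\theta_{j+1}-\theta_j=(a_j+1)\alpha,\qquad d_j=\lceil(a_j+1)\alpha/\beta\rceil.$$

These choices satisfy (1). In the ascents of Proposition 2, each block now consists of exactly the moves of one climber. Thus (4) becomes

$$V_j(l)=\frac{q_j}{d_j}\,\delta_t+\frac{a_j}{d_j}\sum_{h=0}^{l-1}V_{j+1}(h).$$

As $a_k\to\infty$, we have $a_k/d_k\to\beta/\gamma$. For $j<k$, we also have $q_j/d_j\to\beta/\gamma$ and $a_j/d_j\to b$. Comparison with (3) and (12) gives

$$V_1(t)\to\frac\beta\gamma F_1(t)=\frac{\alpha B_t}{\gamma}>\alpha.$$

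For large $a_k$, this contradicts (5).

(ii) Use the base weights $w_k(1)=\Delta_0$ and $w_k(s+2)=\Delta_s$ for $0\le s\le n-2$. They are positive and nonincreasing, and $\sum_{i\ge s+2}w_k(i)=\delta_s$. By (11), it suffices to show that $w_0(1)\le\gamma$.

For ranks $i\ge t+2$, regularity makes the first term in (10) a maximizer when $j=k$. By induction, these weights are the same at all levels, and their sum is $\delta_t$.

For ranks $2\le i\le t+1$, regularity makes the second term a maximizer when $j=k$. It remains one for $j<k$, because

$$w_j(i)=b\sum_{l>i}w_{j+1}(l)\le b\sum_{l>i}w_j(l).$$

Consequently, the sums $\sum_{i\ge t+2-l}w_j(i)$ obey (12), and so equal $F_j(l)$. In particular, $\sum_{i\ge2}w_j(i)=F_j(t)$, which is largest at $j=1$. Applying (10) to the first rank gives

$$w_0(1)=\max\{\Delta_0,\ bF_1(t)\}=\max\{\Delta_0,\ B_t\}\le\gamma.\qquad∎$$

Part (i) does not need regularity, and it binds in populations of ordinary size. Suppose that $\alpha=\gamma=10$ and $\beta=1$, and that a loss of $1$ must be tolerated whenever at most $t$ people are unaffected. Then $B_t=\sum_{i<k}\binom ti10^{-i-1}$. Compatibility at all systems of thresholds requires $t\le990$ for $k=2$ and $t\le131$ for $k=3$, however many people gain.

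The next result gives rates for large populations. It also compares cascade orderings with concave generalized utilitarianism, the class that contains Sakamoto's multi-threshold proposal.

**Proposition 4.** *Fix $k\ge2$, $\alpha$, $\beta$, and $\gamma$.*

*(i) Let $\kappa_n$ be the largest $\kappa$ for which the proportional schedule $\delta_s=\kappa(n-1-s)$ is compatible with weak Pareto and $k$-level non-aggregation for every system of $k$ thresholds. Then, as $n\to\infty$,*

$$\kappa_n\sim\frac{k!\,\gamma}{(bn)^k}.$$

*(ii) Let an ordering on $\mathbb R^n$ be represented by $\sum_ig(u_i)$, where $g$ is concave and strictly increasing and may depend on $n$. If it satisfies scheduled aggregation and $k$-level non-aggregation for some system of $k$ thresholds, then*

$$\delta_s\le\frac{(n-1-s)\,\gamma}{(b(n-1))^k}\quad\text{for all }s.$$

*(iii) Fix $\lambda$ and a $k$-level system. The supremum of the losses $\delta$ for which ratio aggregation, weak Pareto, and $k$-level non-aggregation are compatible at population size $n$ is of exact order $n^{1-k}$.*

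Proof. (i) Let $h=\lceil1/b\rceil$ and $n>h$. The proportional schedule is regular, with crossing index $t=n-1-h$. Substitute $\delta_s=\kappa(h+t-s)$, and use

$$\sum_{s=k-1}^t\binom{s-1}{k-2}=\binom t{k-1},\qquad\sum_{s=k-1}^t\binom{s-1}{k-2}(t-s)=\binom tk.$$

This gives

$$B_t=\kappa\left[h\sum_{i=0}^{k-1}\binom ti b^{\,i+1}+\binom tk b^k\right].$$

The bracket is asymptotic to $(bn)^k/k!$. For large $n$, the value of $\kappa$ that makes $B_t=\gamma$ therefore also satisfies $\delta_0<\gamma$. By Proposition 3, this value is $\kappa_n$.

(ii) Let $\sigma_j^-$ and $\sigma_j^+$ be the average slopes of $g$ on $[\theta_j-\alpha,\theta_j]$ and $[\theta_j,\theta_j+\beta]$. Non-aggregation with $n-1$ contributors gives $\sigma_j^-\ge b(n-1)\sigma_j^+$. Concavity gives $\sigma_j^+\ge\sigma_{j+1}^-$. Hence $\sigma_1^-\ge(b(n-1))^k\sigma_k^+$.

Apply aggregation to a loser starting at $\theta_1-\alpha$ and to beneficiaries starting at $\theta_k+\beta$. By concavity, $\delta_s\sigma_1^-\le(n-1-s)\gamma\sigma_k^+$, and the claim follows.

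(iii) Put $t=n-1-\lceil\lambda n\rceil$. By (2), $\delta\binom{t-c}{k-1}$ is bounded independently of $n$ for large $n$, so $\delta=O(n^{1-k})$. Conversely, the cascade ordering for the schedule in (i) allows $\delta=\lceil\lambda n\rceil\kappa_n$. ∎

Part (ii) shows that concave generalized utilitarianism forces the tolerated loss to vanish as $n$ grows, even when *everyone* else gains. Cascade orderings avoid this. The next result identifies all the sequences of tolerated losses that can be maintained independently of population size.

**Proposition 5.** *Fix $k\ge2$, $\alpha$, a $k$-level system, $\lambda$, and a positive sequence $\gamma>\delta_0\ge\delta_1\ge\cdots$. The following are equivalent.*

*(a) For some $\beta\in(0,\alpha)$, a social quasi-ordering satisfies weak Pareto, $k$-level non-aggregation, and graded ratio aggregation.*

*(b) $\sum_{s\ge1}s^{k-2}\delta_s<\infty$.*

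*(c) For some $\beta\in(0,\alpha)$, a standard ordering satisfies $k$-level non-aggregation and graded ratio aggregation.*

Proof. Clearly (c) implies (a). Under (a), every fixed $s$ satisfies $n-1-s\ge\lambda n$ for large $n$. Letting $n\to\infty$ in (2) gives (b).

Assume (b). Then $\delta_s\to0$, so $\delta_s=\sum_{s'\ge s}\Delta_{s'}$. Moreover,

$$\sum_{s\ge0}\Delta_s(s+1)^{k-1}=\sum_{s\ge0}\delta_s\big[(s+1)^{k-1}-s^{k-1}\big]<\infty.$$

Fix $\eta\in(0,\gamma-\delta_0)$. For population size $n$, put $n_s=\min\{s+1,n\}$ and $L_s=\lceil\lambda n_s\rceil$. Use the base weights

$$w_k(i)=\eta2^{-i}+\sum_{s\ge0}\frac{\Delta_s}{L_s}\,\mathbf 1[\,i\le s+1+L_s\,],\qquad i=1,\dots,n.$$

They are positive and nonincreasing, and $w_k(1)\le\delta_0+\eta$.

Suppose that $n-1-s\ge\lambda n$ and $s'\ge s$. Then $L_{s'}\le\lceil\lambda n\rceil\le n-1-s$. The ranks $s+2,\dots,s+1+L_{s'}$ therefore exist, and together they receive $\Delta_{s'}$ from the term indexed by $s'$. Summing over $s'$ gives

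$$\sum_{i\ge s+2}w_k(i)\ge\delta_s.$$

By (11), it remains to ensure that $w_0(1)\le\gamma$ for all $n$.

The term indexed by $s$ is supported on ranks at most $2n_s$, and $L_s\ge\lambda n_s$. Hence

$$\sum_{i=1}^ni^{k-1}w_k(i)\le\mu:=\eta\sum_{i\ge1}i^{k-1}2^{-i}+\frac{2^k}{\lambda}\sum_{s\ge0}\Delta_s(s+1)^{k-1}.$$

The number $\mu$ is finite and depends on neither $n$ nor $b$.

Let $(Qw)(i)=\sum_{l>i}w(l)$. By (10), $w_{j-1}\le(I+bQ)w_j$ coordinatewise. For $1\le d\le k$,

$$(Q^dw_k)(1)=\sum_{i>d}\binom{i-2}{d-1}w_k(i)\le\mu.$$

Expanding $(I+bQ)^k$ gives

$$w_0(1)\le\delta_0+\eta+\big[(1+b)^k-1\big]\mu.$$

This is at most $\gamma$ for a sufficiently small $b>0$, chosen independently of $n$. Taking $\beta=b\alpha$ proves (c). ∎

For example, $\delta_s=\delta_0(s+1)^{-a}$ is attainable with $k\ge2$ levels exactly when $a>k-1$. Each additional level costs one power of $s$, whatever the share $\lambda$ and the location of the levels.

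Finally, consider the axioms that impose non-aggregation everywhere.

**Proposition 6.** *Fix $\lambda$ and a positive sequence $\gamma>\delta_0\ge\delta_1\ge\cdots$. A weakly Paretian social quasi-ordering can satisfy graded ratio aggregation together with*

*(i) mild non-aggregation if and only if $s^a\delta_s\to0$ for every $a>0$;*

*(ii) strong non-aggregation if and only if $\limsup_s\delta_s^{1/s}<1$.*

*When the relevant condition holds, a standard ordering satisfies the axioms. In case (ii), it can be taken to be a geometric Gini ordering.*

Proof. (i) Assume mild non-aggregation, fix $k\ge2$, and take $\alpha=1$. For $j\le k$, non-aggregation holds at $(4j,4j+1)$ with some $\beta_j<1$. It then holds at $(4j,4j+2)$ with $\beta=\min_j\beta_j$, because $v_h\ge u_h-\beta\ge4j+2$ implies $v_h\ge u_h-\beta_j\ge4j+1$. These pairs form a $k$-level system. Proposition 5 gives $\sum_ss^{k-2}\delta_s<\infty$ for every $k$, which proves necessity.

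Conversely, put $\varepsilon_1=1$ and $\varepsilon_{s+2}=\sqrt{\delta_s/\gamma}$. Choose a strictly increasing function $\varphi:\mathbb R\to(1,2)$, and use (7) with

$$\omega_i(z)=\varepsilon_i^{\varphi(z)}.$$

These weights are nonincreasing in $i$ and $z$. Condition (9) holds because $\omega_1\equiv1$ and $\omega_{s+2}\ge\delta_s/\gamma$.

Given $p<r$, the assumed decay implies that

$$1<C:=\sum_{l\ge1}\varepsilon_l^{\varphi(r)-\varphi(p)}<\infty.$$

For $z<p$ and $z'>r$,

$$\sum_{l>i}\omega_l(z')\le\sum_{l>i}\varepsilon_l^{\varphi(r)}\le C\varepsilon_i^{\varphi(p)}\le C\omega_i(z).$$

Thus (8) holds with $\beta=\alpha/C$ for all $n$.

(ii) Assume strong non-aggregation, and let $\beta$ correspond to $\alpha=1$. Lemma 1 uses non-aggregation only with a gain of exactly $\alpha$, losses of exactly $\beta$, and a recipient who ends strictly below all contributors. Strong non-aggregation covers these comparisons. Hence (2) holds for every system of thresholds with this $\beta$.

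Take $\theta_j=2j$, $a_j=1$, and $d_j=d:=\lceil\max\{2,\gamma\}/\beta\rceil$, so that $c=2d(k-1)$. Let $n$ be large, and keep only the terms of (2) with $s\le4d(k-1)$. Since the sequence is nonincreasing,

$$d^k\ge\binom{2d(k-1)}{k-1}\delta_{4d(k-1)}\ge(2d)^{k-1}\delta_{4d(k-1)}.$$

Thus $\delta_{4d(k-1)}\le d\,2^{-(k-1)}$ for every $k\ge2$. By monotonicity, the decay is exponential.

Conversely, exponential decay and $\delta_0<\gamma$ imply that $\sup_s(\delta_s/\gamma)^{1/(s+1)}<1$. Choose $\rho\in(1,2)$ with $\delta_s\le\gamma\rho^{-(s+1)}$ for all $s$, and take the geometric Gini weights $\omega_i\equiv\rho^{-(i-1)}$. Condition (9) follows from the single term $i=s+2$. Condition (8) holds at every threshold with $\beta=(\rho-1)\alpha$. Taking the recipient's final level as the threshold gives strong non-aggregation. ∎

Sakamoto obtains the conflict between strong non-aggregation and aggregation through replication invariance, and shows separately that rank discounting violates ratio aggregation (his Propositions 4 and 5). Part (ii) connects the two findings. Strong non-aggregation and weak Pareto already force exponential decay. No quasi-ordering with these properties sustains a sequence $(\delta_s)$ that is beyond the reach of all geometric Gini orderings.

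# 4. Concluding Remarks

This paper has located the limit of the reconciliation between ratio aggregation and non-aggregation. Under weak Pareto, a planner who accepts ratio aggregation can protect everyone below one threshold, but cannot do so at two separated thresholds. With $k\ge2$ such thresholds, a population-independent sequence of tolerated losses must satisfy $\sum_ss^{k-2}\delta_s<\infty$. Cascade orderings attain every such sequence when the small loss $\beta$ is small enough. They are also easy to compute: one obtains the weights from (10), sorts the profile, and adds piecewise linear terms.

Several questions remain. First, Proposition 3 is exact for the least favorable placement of the thresholds. For a given placement, Propositions 4(iii) and 5 determine the rate and the convergence criterion, but not the best constant.

Second, the step schedule of ratio aggregation is not regular in general. I have determined the order $n^{1-k}$ of its best tolerated loss, but not the leading coefficient.

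Finally, Proposition 1 needs only a bounded range of well-being, independent of population size, whereas the other necessity results are stated on the unrestricted domain. The exact frontier within a prescribed range remains to be found.
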